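# Hidden Log-Concavity and the Approximability of Weighted Model Integration on DNF Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) on DNF structures admits a fully polynomial randomized approximation scheme (FPRAS) for concave weights. We classify the weights and arithmetic constraints for which such a scheme exists, in the following setting. Real variables range over $[0,1]$, and Boolean variables are independent. Weights and literals come from a fixed language, which has finitely many piecewise polynomial factors of any arity, each bounded away from zero on its support. The language also has an arbitrary set of linear inequalities, including comparisons and bounds.

If one change of scale, applied to every real variable, makes Lebesgue measure and all members of the language log-concave, then there is an FPRAS, and it does not need to know the scale. Otherwise, a single clause is already as hard to approximate as counting independent sets in bipartite graphs (#BIS). It is then NP-hard to approximate unless every member of the language is log-supermodular. The key step is a duality theorem: whenever no scale exists, the language expresses a weight with two separate peaks.

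## 1 Introduction

*Weighted model integration* (WMI) is a common target for probabilistic inference in hybrid domains (Belle, Passerini, and Van den Broeck 2015). Given a formula over Boolean atoms and atoms of linear real arithmetic (LRA), it asks for the total weight of all solutions. For formulas in conjunctive normal form, it is NP-hard even to decide whether the answer is positive.

Formulas in *disjunctive normal form* (DNF), such as query lineages in probabilistic databases, behave better. Abboud, Ceylan, and Dimitrov (2020) gave an FPRAS for WMI(DNF) when the weight is concave in the real variables and the Booleans factor out. Their approach extends to log-concave weights through known integration algorithms (Applegate and Kannan 1991; Lovász and Vempala 2006).

The weights used in WMI are typically products of many local polynomial factors, and need not be log-concave. Consider, for a graph with edge set $E$, the integrals
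$$I_\pm=\int_{[0,1]^n}\prod_{uv\in E}\Big(1\pm\tfrac12x_ux_v\Big)\,dx .$$
Neither factor is log-concave. The substitution $x=e^y$ makes the integrand of $I_-$ log-concave, and it keeps literals such as $x_u\le x_v$ and $x_u+x_v\le1$ convex. It fails for $I_+$, and it fails for $I_-$ once the literal $x_u+x_v\ge1$ is allowed. Such failures could reflect a limitation of the method or a real obstacle. This leads to our question: *for which weights, and which literals, does WMI(DNF) admit an FPRAS?*

We show that substitutions of this kind account for every approximable case, unless #BIS has an FPRAS. Our setting has real variables in $[0,1]$, independent Booleans, and a fixed language of literals and piecewise polynomial factors. Factors are bounded away from zero on their supports, and comparisons and bounds are available. Our contributions in this setting are as follows:

- We prove a trichotomy. Every language has an FPRAS, or is log-supermodular and #BIS-hard, or is NP-hard to approximate. The first case applies when the language is log-concave under some *scale*.
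- We prove that a scale exists if and only if no conjunction expresses a univariate weight with two peaks. The proof turns a Farkas certificate into such a conjunction.
- We give an algorithm, ScaleWMI, that covers the entire tractable case without computing the scale.
- We derive explicit criteria. With all LRA literals, the weights must be log-concave, unless NP = RP. With no weights, the relations must be convex, unless #BIS has an FPRAS.

Complete proofs are given in the appendix.

## 2 Preliminaries

### 2.1 Factors and Languages

A function $g:[0,1]^d\to\mathbb R_{\ge0}$ is *piecewise polynomial* if finitely many rational hyperplanes cut the cube into open *cells*, on each of which $g$ is a polynomial with rational coefficients. A *wall* is a common facet of two cells. The *support* of $g$ is the union of the closed cells on which $g$ is not identically zero. We identify functions that agree almost everywhere.

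A *factor* is a piecewise polynomial function that is bounded away from zero on its support. Factors may be discontinuous and may have non-convex supports. In particular, the indicator of any quantifier-free LRA formula is a factor.

A *language* $\Gamma$ consists of finitely many factors together with any set of rational linear inequalities, which we view as 0/1-valued factors. We require that it contains the comparison $x\le y$ and the bounds $x\le c$ and $x\ge c$ for all rational $c$.

A factor is *log-supermodular* if $g(x\vee y)\,g(x\wedge y)\ge g(x)\,g(y)$ for almost all pairs $x,y$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

### 2.2 Weighted Model Integration

An instance of $\mathrm{WMI}(\mathrm{DNF},\Gamma)$ has real variables $x_1,\dots,x_n\in[0,1]$, Boolean variables, and two further parts:

1. A formula $\phi=c_1\vee\dots\vee c_k$. Each clause is a conjunction of Boolean literals and of 0/1-valued members of $\Gamma$.
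2. A weight $w(x)=\prod_a g_a(x_{S_a})$ with all $g_a\in\Gamma$, and a product distribution $w_b$ on the Booleans.

Members of $\Gamma$ are applied to tuples of distinct variables and may be used repeatedly. All numbers are rational and written in binary. The output is
$$\sum_{v}w_b(v)\int_{\{x\,:\,\phi(x,v)\}}w(x)\,dx .$$
To allow an atom with both signs, one puts both the atom and its negation into $\Gamma$.

### 2.3 Approximations with Guarantees

An FPRAS returns the answer within a factor $1\pm\epsilon$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. A problem is *#BIS-hard* if counting independent sets in bipartite graphs has an approximation-preserving reduction to it (Dyer et al. 2004). It is conjectured that #BIS has no FPRAS.

We use the following known results.

**(F1)** The volume of a full-dimensional rational polytope has an FPRAS. A uniform point in it can be drawn, to polynomially many bits and within total variation distance $\epsilon$, in time polynomial in the input size and $1/\epsilon$ (Dyer, Frieze, and Kannan 1991).

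**(F2)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F3)** Let $\pi$ be a log-concave distribution whose support has diameter at most $D$. If $A_1,A_2$ are at distance at least $t>0$, then the rest of the space has measure at least $(2t/D)\min\{\pi(A_1),\pi(A_2)\}$ (Dyer and Frieze 1991; Lovász and Simonovits 1993).

**(F4)** Let a lazy reversible Markov chain have conductance $\Phi$ and an initial density of at most $H$ relative to its stationary law. After $t$ steps it is within total variation distance $\sqrt H(1-\Phi^2/2)^t$ of that law (Lovász and Simonovits 1993).

**(F5)** A closed, connected, locally convex subset of $\mathbb R^d$ is convex (Tietze 1928).

## 3 The Boundary of Approximability

### 3.1 Scales

A *scale* is a $C^1$ function $T:(0,1)\to\mathbb R$ such that $\psi=1/T'$ is positive and concave. Examples are $x$, $\sqrt x$, $\log x$ and $-\log(1-x)$.

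The image of Lebesgue measure under $T$ has density $\psi(T^{-1}y)$, whose logarithmic derivative is $\psi'(T^{-1}y)$. Concavity of $\psi$ therefore says precisely that this image is log-concave.

We apply $T$ to vectors coordinatewise. A function $g$ is *log-concave under $T$* if $g\circ T^{-1}$ agrees almost everywhere with a log-concave function. A language is log-concave under $T$ if all its members are.

**Theorem 1.** *Let $\Gamma$ be a language.*

1. *If $\Gamma$ is log-concave under some scale, then $\mathrm{WMI}(\mathrm{DNF},\Gamma)$ has an FPRAS.*
2. *If no such scale exists, then the problem is #BIS-hard.*
3. *If no such scale exists and some member of $\Gamma$ is not log-supermodular, then the problem is NP-hard to approximate within a factor of 2.*

*Both lower bounds hold for a single clause without Boolean variables.*

Theorem 1 follows from Theorems 4, 5 and 6 below.

### 3.2 Profiles and Dips

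A *profile* of $\Gamma$ is a product of members of $\Gamma$ in which some variables have been integrated out over $[0,1]$. Profiles are piecewise polynomial, and they are closed under products and integration. Using comparisons alone, we obtain the profiles
$$x,\qquad 1-x,\qquad (y-x)_+,\qquad \min(x,y),\qquad 1-\max(x,y).$$
For instance, $(y-x)_+=\int[x\le z][z\le y]\,dz$.

A *dip* is a univariate profile $W$ with points $t_1<t_2<t_3$ in $(0,1)$ such that $W$ is polynomial near each of them and
$$W(t_2)<\min\{W(t_1),W(t_3)\}.$$
The absence of dips first restricts the singularities of profiles.

**Lemma 2.** *Suppose that $\Gamma$ has no dip, and let $G$ be a profile.*

*(a) If $G$ is polynomial near three points of the open cube that lie on an axis-parallel line, then its value at the middle point is at least the smaller of the other two values.*

*(b) The support of $G$ is convex.*

*(c) Across any wall between two cells of the support, $G$ is continuous, and its derivative in the crossing direction does not jump upward.*

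It also restricts their curvature. Let $T$ be a scale and put $r=\psi'/\psi$. Suppose that $G$ is a positive polynomial near $p\in(0,1)^d$, and let $\gamma$ and $H$ be the gradient and Hessian of $\log G$ at $p$. By the chain rule, wherever $r$ is continuous, the Hessian of $\log G\circ T^{-1}$ at $T(p)$ is negative semidefinite if and only if
$$v^\top Hv+\sum_i r(p_i)\,\gamma_i\,v_i^2\le0\qquad\text{for all }v\in\mathbb R^d. \tag{1}$$
This condition is *linear* in $r$, so duality applies to it.

**Lemma 3.** *If $\Gamma$ has no dip, then some function $r:(0,1)\to\mathbb R$ satisfies (1) for every profile $G$ and every point $p$ near which $G$ is a positive polynomial.*

*Proof sketch.* Otherwise, Farkas' lemma gives finitely many instances of (1) whose sum has a positive constant term and no $r$-terms. We want to assemble them into an unstable critical point, which then yields a dip. The obstacle is that the certificate balances the quantities $\gamma_iv_i^2$, while a critical point must balance the $\gamma_i$. We therefore use each instance with many rescaled directions $tv$, giving it weight $t^{-2}$. The gradients then cancel except at the boundary of the set of multipliers $t$, and this boundary can be made negligible. ∎

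**Theorem 4.** *A language is log-concave under some scale if and only if it has no dip. In that case, every member has a convex support on which its logarithm is Lipschitz.*

## 4 Approximating the WMI over DNFs

Theorem 4 gives no procedure for finding the scale, so our algorithm works in the original coordinates. There, each clause defines a polytope $K$, which may be exponentially thin. On $K$ we have $w=e^V$, where $V$ is $L$-Lipschitz in the maximum norm for some integer $L\ge1$.

Inside a box of side $1/L$, the weight is almost constant, so ordinary polytope sampling applies. The scale is needed only to prove that a walk from box to box mixes quickly.

### 4.1 The Algorithm

Let $\pi_\beta$ be the distribution on $K$ with density proportional to $e^{\beta V}$, and put $h=1/(2nL)$. For $j=0,\dots,2n-1$, *grid $j$* consists of the hyperplanes $x_i\in(j+2n\mathbb Z)h$. Its boxes have side $1/L$.

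> **Algorithm 1: ScaleWMI**
>
> **Sample**$(K,\beta)$. Draw $x$ uniformly from $K$. Repeat the following polynomially often, skipping each repetition with probability $1/2$, and then return $x$.
> 1. Choose a grid uniformly at random, and let $B$ be its box containing $x$.
> 2. Draw $z$ uniformly from $K\cap B$, and accept it with probability $e^{\beta(V(z)-V(x))-1}$. Repeat until a point is accepted, and set $x\leftarrow z$.
>
> **ClauseWeight**$(c)$. For $j=0,\dots,L-1$, estimate the mean of $e^{V/L}$ using Sample$(K,j/L)$. Multiply these $L$ estimates by an estimate of $\operatorname{vol}K$ and by the probability of the Boolean literals of $c$.
>
> **Main.**
> 1. Discard clauses of weight zero. Intersect the remaining polytopes with $[\tau,1-\tau]^n$, for an exponentially small $\tau$.
> 2. Compute $\hat Z_i\leftarrow$ ClauseWeight$(c_i)$ for every $i$.
> 3. Run $O(k/\epsilon^2)$ trials. In each, choose $i$ with probability proportional to $\hat Z_i$. Draw $x$ by Sample$(K_i,1)$, and draw $v$ from $w_b$ conditioned on the Boolean literals of $c_i$. The trial succeeds if $(x,v)$ satisfies no earlier clause.
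> 4. Return $\sum_i\hat Z_i$ times the fraction of successful trials.

The outer loop is the coverage estimator of Karp, Luby, and Madras (1989).

### 4.2 ScaleWMI is an FPRAS

**Theorem 5.** *Suppose that, for each clause, the real solutions in the support of $w$ form a given rational polytope $K$. Suppose that $\log w$ is $L$-Lipschitz on $K$ and computable in polynomial time, and that $w\cdot1_K$ is log-concave under some scale. Then the median of $O(\log(1/\delta))$ runs of ScaleWMI is within a factor $1\pm\epsilon$ of the weighted model integral, with probability at least $1-\delta$. The running time is polynomial in the input size, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

If $\Gamma$ is log-concave under a scale, Theorem 4 supplies these hypotheses. The supports of its finitely many factors are fixed polytopes, and $L$ is linear in the number of factors of $w$. This proves part 1 of Theorem 1.

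## 5 Hardness and Consequences

**Theorem 6.** *If $\Gamma$ has a dip, then computing the weighted model integral of one clause without Booleans is #BIS-hard. If, in addition, some member of $\Gamma$ is not log-supermodular, then this integral is NP-hard to approximate within a factor of 2.*

*Proof sketch.* A high power of the dip confines a variable to the vicinity of two values, and bounds tune their relative weights. Comparisons couple these two-valued variables attractively. A violation of log-supermodularity couples them repulsively. ∎

Together with Theorem 4, this proves parts 2 and 3 of Theorem 1. We now specialize the criterion.

**Corollary 7.** *Let $\Gamma$ contain all difference constraints $x-y\le c$. If all members of $\Gamma$ are log-concave, there is an FPRAS, and otherwise the problem is #BIS-hard. If $\Gamma$ contains all linear inequalities, the second case is NP-hard to approximate.*

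*Proof.* Let $\Gamma$ be log-concave under $T$. Both sides of the line $y=x+c$ are convex under $T$, so $T(x+c)$ is an affine function of $T(x)$. Thus $\psi(x+c)/\psi(x)$ is independent of $x$ for every rational $c$, and $\log\psi$ is affine. A concave exponential is constant, so $T$ is affine. Finally, $x+y\le1$ is not log-supermodular. ∎

**Corollary 8.** *Let all members of $\Gamma$ be 0/1-valued, so that the task is to compute a volume. If every relation is convex up to a null set, there is an FPRAS, and otherwise the problem is #BIS-hard.*

*Proof.* In the first case, take $T(x)=x$. In the second, Theorem 4 excludes every scale. ∎

The next examples use the bounds
$$-\frac1{1-x}\le r(x)\le\frac1x, \tag{2}$$
which are the instances of (1) for the profiles $1-x$ and $x$.

**Example 1.** Let $\Gamma$ contain $1-\theta xy$, with $0<\theta<1$. Taking $v=(x,-y)$ in (1) gives $x\,r(x)+y\,r(y)\ge2$. By (2), this forces $r(x)=1/x$. Hence there is an FPRAS if $\Gamma$ is log-concave under $\log x$, and approximation is NP-hard otherwise. The literal $x+y\le1$ is harmless, while $x+y\ge1$ makes the problem NP-hard.

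**Example 2.** Let $\Gamma$ contain $1+\theta xy$, with $\theta>0$. Take $v=(1,1)$ and let $x=y\to0$. By (2), the left side of (1) is at least $2\theta-o(1)$. The problem is therefore #BIS-hard for every $\theta>0$.

**Example 3.** Let $\Gamma$ consist of comparisons, bounds and $g(x)=1+\theta x+x^2$, with $\theta\ge0$. Since $g$ is increasing, the best choice in (2) is $r=-1/(1-x)$, which is the scale $-\log(1-x)$. Condition (1) becomes $(1-x)(gg''-g'^2)\le gg'$. This holds on $(0,1)$ exactly when $2-\theta^2\le\theta$. So there is an FPRAS for $\theta\ge1$, and the problem is #BIS-hard for $\theta<1$. Adding all difference constraints moves the threshold to $\sqrt2$.

## 6 Related Work

The closest work is that of Abboud, Ceylan, and Dimitrov (2020), which builds on the union volume algorithm of Bringmann and Friedrich (2010). They treat one concave weight of unbounded arity, and also allow a restricted dependence on the Booleans. We treat products of local factors and prove a converse to tractability. Zeng et al. (2020) study the limits of exact WMI in terms of graph structure, which is unrestricted here.

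Theorem 1 is a continuous counterpart of the classifications of approximate conservative counting over finite domains (Bulatov et al. 2013; Chen et al. 2015). Log-supermodularity also separates the two hard cases there, and the last step of our #BIS reduction follows Goldberg and Jerrum (2007). Those classifications make all unary weights available, and their tractable cases are solvable exactly. Here, allowing all unary weights would create a dip at once. Our tractable case also contains #P-hard problems, such as counting linear extensions (Brightwell and Winkler 1991). Liu and Yin (2026) approximate #BIS in time $\exp(\tilde O(n^{1/3}))$ and survey its status.

For decision problems, Bodirsky, Jonsson, and von Oertzen (2012) showed that semilinear expansions of linear programming are tractable when essentially convex, and NP-hard otherwise. Corollary 8 is an analogue for volumes that needs only comparisons and bounds. Gaubert and MacCaig (2019) proved hardness for the volume of tropical polytopes. Exact counting for temporal constraints is classified in arXiv:2612.45250.

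Obtaining convexity by substitution is classical in geometric programming (Duffin, Peterson, and Zener 1967) and in utility theory (Kannai 1977). The function $r=-T''/T'$ is the coefficient of risk aversion of Pratt (1964). Our sampler is a grid version of the proximal sampler of Lee, Shen, and Tian (2021). Abbasi-Yadkori et al. (2017) transferred isoperimetry through a smooth map in order to sample from non-convex sets.

## 7 Summary and Outlook

For the languages studied here, WMI(DNF) has an FPRAS exactly when a common scale makes the language log-concave, assuming that #BIS has no FPRAS. One algorithm handles all the tractable languages.

Several cases remain open. We do not classify languages without comparisons or bounds, factors that tend to zero within their supports, or weights that couple real and Boolean variables. We do not know whether the log-supermodular hard case reduces to #BIS. We also do not know whether the existence of a scale is decidable.

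## A Proofs of Main Results

### A.1 Proof of Lemma 2

**Part (a).** Suppose that three points violate the claim. Integrate the other coordinates over a small rational box around the line. The resulting univariate profile is polynomial near the three points. After division by the volume of the box, its values there tend to those of $G$ as the box shrinks. This gives a dip.

**Part (c).** We prove a stronger statement, which is needed for (b). Call a piecewise polynomial function $f$ a *limit* if $f=\lim_N G_N^{1/N}$ almost everywhere, for some profiles $G_N$. Every profile $G$ is a limit, with $G_N=G^N$.

Fix a coordinate $t=x_i$. For rational $a,b\ge0$, apply (a) to $G_N\,t^{\lfloor aN\rfloor}(1-t)^{\lfloor bN\rfloor}$ and let $N\to\infty$. On almost every line in direction $i$, the function $f\,t^a(1-t)^b$ then satisfies the three-point inequality at almost all triples. By continuity, it does so at all triples that avoid breakpoints.

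Taking $a=b=0$ shows that the support of $f$ on such a line is an interval. It also shows that $f$ is bounded away from zero near any breakpoint $t_0$ inside this interval. The multiplier $t^a(1-t)^b$ adds $a/t_0-b/(1-t_0)$ to both one-sided derivatives of $\log f$ at $t_0$, and these numbers are dense in $\mathbb R$. We can now exclude three possibilities.

- If $f$ jumps up at $t_0$, make both derivatives negative. Two points just left of $t_0$ and one just right of it violate the inequality.
- If $f$ jumps down, argue symmetrically.
- If $f$ is continuous and its derivative jumps up, make the left derivative negative and the right one positive. This creates a strict local minimum.

Every wall is transversal to some axis. For a continuous function, the jump of the gradient is normal to the wall, so one transversal direction determines its sign. Hence (c) holds for every limit.

**Part (b).** We use induction on the number of variables. The univariate case was just shown. Write $G=G(x',y)$. The support $S'$ of the profile $\int G\,dy$ is convex by induction. For almost every $x'\in S'$, the support of $G(x',\cdot)$ is an interval $[l(x'),u(x')]$, where $l$ and $u$ are piecewise affine.

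Extend $u$ and $1-l$ by zero outside $S'$. Both are limits, since
$$u=\lim_N\Big(\int G\,y^N\,dy\Big)^{1/N},\qquad 1-l=\lim_N\Big(\int G\,(1-y)^N\,dy\Big)^{1/N}.$$
They are affine on cells and satisfy (c), so they are concave on $S'$. Thus the support of $G$ is convex. ∎

### A.2 Proof of Lemma 3

Suppose that no $r$ exists. We construct a violation of Lemma 2(a).

**A finite certificate.** The functions satisfying (2) form a compact set in the product topology. Each inequality (1), for fixed $G$, $p$ and $v$, is a closed condition. So finitely many of them, together with (2) at the points involved, are inconsistent.

Apply Farkas' lemma, and absorb the square roots of the multipliers into the vectors $v$. We obtain finitely many triples $(G_j,p_j,v_j)$, with gradients $\gamma_j$ and Hessians $H_j$, such that
$$\kappa:=\sum_j v_j^\top H_jv_j>0,\qquad \sum_{(j,i):\,p_{ji}=q}\gamma_{ji}\,v_{ji}^2=0\quad\text{for every }q. \tag{3}$$

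**An unstable critical point.** Let $A$ be the multiplicative group generated by the non-zero numbers $v_{ji}$. It is the product of a finite group and some $\mathbb Z^e$. Taking the whole finite part times a large cube gives finite sets $F\subseteq A$ such that $|v_{ji}F\,\triangle\,F|=o(|F|)$ for every generator.

Let $m$ bound the arities $d_j$ of the $G_j$. We use variables $z_{q,s,c}$, where $q$ is one of the numbers $p_{ji}$, $s\in A\cup\{0\}$, and $c\in\mathbb Z_m$. Define
$$E_0=\sum_j\sum_{t\in F}\sum_{c\in\mathbb Z_m}t^{-2}\log G_j\big(z_{p_{j1},\,tv_{j1},\,c+1},\ \dots,\ z_{p_{jd_j},\,tv_{jd_j},\,c+d_j}\big).$$
Only finitely many variables occur, and the third index makes the arguments of each term distinct.

Let $p$ be the point with $z_{q,s,c}=q$, and let $\xi$ be the direction whose $(q,s,c)$ entry is $s$. The second derivative of $E_0$ at $p$ along $\xi$ is $m|F|\kappa$. For $s\ne0$,
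$$\frac{\partial E_0}{\partial z_{q,s,c}}(p)=s^{-2}\sum_{(j,i):\ p_{ji}=q,\ s\in v_{ji}F}\gamma_{ji}\,v_{ji}^2 .$$
By (3), this vanishes unless $s$ belongs to some but not all of the sets $v_{ji}F$ with $v_{ji}\ne0$. There are $o(|F|)$ such $s$, and for them the derivative is $O(s^{-2})$. The implied constants depend only on the certificate.

Cancel each non-zero partial derivative by adding a positive multiple of $\log z_{q,s,c}$ or of $\log(1-z_{q,s,c})$. For $s\ne0$ the multiple is $O(s^{-2})$, so the second derivative along $\xi$ changes by $O(1)$. For $s=0$ it does not change.

For large $F$, we obtain a positive combination $E$ of logarithms of profiles. It is smooth near $p$, has $\nabla E(p)=0$, and has second derivative $m|F|\kappa-o(|F|)>0$ along $\xi$.

**From the critical point to a dip.** Rename the variables $z_i$, and add
$$\mu\sum_i\big(p_i\log z_i+(1-p_i)\log(1-z_i)\big)$$
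to $E$. This preserves the zero gradient and adds a negative diagonal matrix to the Hessian $H$. Each principal minor of $H$ is a non-zero polynomial in $\mu$. Choose $\mu>0$ so that all these minors are non-zero and $H$ still has a positive direction.

Let $I$ be a minimal index set such that $H_I$ is not negative definite, and pick $k\in I$. Then $H_{I\setminus k}$ is negative definite. Its Schur complement in $H_I$ is non-negative and non-zero, hence positive.

Fix the variables outside $I$ at their values in $p$. Let $M(z_k)$ be the maximum of $E$ over a small rational box $B$ around $p_{I\setminus k}$. By the implicit function theorem, $M$ is smooth near $p_k$, with $M'(p_k)=0$ and with $M''(p_k)$ equal to the Schur complement. Hence there are nearby points $t_1<p_k<t_3$ with $M(p_k)<\min\{M(t_1),M(t_3)\}$.

Write $E=\sum_ac_a\log G_a$ with $c_a>0$, and consider the profile
$$\int_B\prod_aG_a^{\lfloor Nc_a\rfloor}\,dz_{I\setminus k}.$$
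It is polynomial near the three points, and its $N$-th root tends to $e^{M}$ there. For large $N$, this contradicts Lemma 2(a). ∎

### A.3 Proof of Theorem 4

Suppose that $\Gamma$ is log-concave under $T$. The image of Lebesgue measure is also log-concave, so by (F2) every profile is log-concave under $T$. A univariate profile is then unimodal, and there is no dip.

Conversely, suppose that there is no dip, and take $r$ from Lemma 3.

**The scale.** Let $0<x<y<1$ and $\Delta=y-x$. For the profile $(y-x)_+$, inequality (1) reads
$$r(y)\,v_2^2\le r(x)\,v_1^2+(v_1-v_2)^2/\Delta .$$
By (2), we have $1+r(x)\Delta>0$. Choosing $v=(1,\,1+r(x)\Delta)$ gives
$$r(y)\le\frac{r(x)}{1+r(x)\Delta}\le r(x).$$
So $r$ is non-increasing, and $r'\le-r^2$ almost everywhere.

Put $\psi(x)=\exp\int_{1/2}^xr$. Its distributional second derivative is $\psi\cdot(dr+r^2\,dx)$, which is non-positive. Hence $\psi$ is concave, and $T=\int dx/\psi$ is a scale. Both $T$ and $T^{-1}$ have locally Lipschitz derivatives.

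**Regularity.** Let $g\in\Gamma$ be non-zero, with support $S$. By Lemma 2, $S$ is a convex polytope and $g$ is continuous across the walls inside it. Since $g$ has a bounded gradient on cells, it is Lipschitz on $S$. It is bounded away from zero there, so $\log g$ is Lipschitz too.

We also use the barrier profile
$$b(x)=\prod_{i=1}^d\Big(\int_0^{x_i}g(x_{-i},z)\,dz\Big)\Big(\int_{x_i}^1g(x_{-i},z)\,dz\Big).$$
It is positive and Lipschitz in the interior of $S$. It tends to zero at $\partial S$, because near a facet one of the integrals runs over a short part of $S$.

**Log-concavity.** Let $\Omega=T(\operatorname{int}S)$, and let $G$ be either $g$ or $b$. The function $\log G\circ T^{-1}$ is locally Lipschitz on $\Omega$, and its gradient is locally Lipschitz on the image of each cell, up to the walls.

Its distributional Hessian therefore has two parts. The absolutely continuous part is negative semidefinite by (1), since $r$ has only countably many discontinuities. The other part is a measure on the images of the walls, given by the jumps of the gradient. It is negative semidefinite by Lemma 2(c), since a $C^1$ change of coordinates preserves the sign of these jumps. Thus $\log G\circ T^{-1}$ is locally concave on $\Omega$.

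For $\eta>0$, the set $\{y\in\Omega:b(T^{-1}y)\ge\eta\}$ is consequently compact and locally convex. By (F5), its components are convex. Any two points of $\Omega$ are joined by a path in $\Omega$, and this path lies in one component when $\eta$ is small. Hence $\Omega$ is convex, and $\log g\circ T^{-1}$ is concave on it. ∎

### A.4 Proof of Theorem 5

**Truncation.** Linear programming detects polytopes with empty interior. Every other $K$ has volume at least $2^{-\mathrm{poly}}$, and $V$ varies by at most $L$ on $K$. Restricting to $[\tau,1-\tau]^n$ removes at most a fraction $2n\tau e^L/\operatorname{vol}K$ of the clause weight. We make this fraction at most $\epsilon/(8k)$, with $\log(1/\tau)$ polynomial. From now on, $K$ denotes the truncated polytope.

**Isoperimetry.** Normalize the scale so that $\psi(1/2)=1$. Concavity and positivity give
$$2\min(x,1-x)\le\psi(x)\le2 .$$
So $T$ shrinks distances by at most a factor of 2, and $T(K)$ has diameter at most $D=\sqrt n\log(1/\tau)$.

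For $0\le\beta\le1$, the image of $\pi_\beta$ under $T$ is log-concave. Indeed, its density is proportional to $e^{\beta V\circ T^{-1}}\prod_i\psi(T^{-1}y_i)$ on the convex set $T(K)$. By (F3), if $A_1,A_2\subseteq K$ are at distance at least $h$ in the maximum norm, then
$$\pi_\beta\big(K\setminus(A_1\cup A_2)\big)\ge\frac hD\min\{\pi_\beta(A_1),\pi_\beta(A_2)\}. \tag{4}$$

**Mixing.** On $K\cap B$ we have $|V(z)-V(x)|\le1$. The acceptance probability thus lies in $[e^{-2},1]$, and the accepted point has law $\pi_\beta$ conditioned on $B$. The kernel $P$ of one unskipped step is therefore reversible with respect to $\pi_\beta$.

Suppose that $\|x-x'\|_\infty<h$. In each coordinate, at most one multiple of $h$ separates the two points. So they share a box in at least $n$ of the $2n$ grids, and $P(x,\cdot)$ and $P(x',\cdot)$ are within total variation distance $1/2$.

For $A\subseteq K$ with $\pi_\beta(A)\le1/2$, put
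$$A_1=\{x\in A:P(x,A^c)<\tfrac14\},\qquad A_2=\{x\in A^c:P(x,A)<\tfrac14\},$$
and let $A_3$ be the rest of $K$. The sets $A_1$ and $A_2$ are at distance at least $h$. By reversibility, the flow from $A$ to $A^c$ is at least $\pi_\beta(A_3)/8$.

If $A_1$ or $A_2$ has measure less than $\pi_\beta(A)/2$, then $\pi_\beta(A_3)\ge\pi_\beta(A)/2$. Otherwise, (4) gives $\pi_\beta(A_3)\ge h\,\pi_\beta(A)/(2D)$. So the conductance of the lazy chain is at least $h/(32D)$.

The uniform start has density at most $e^L$ relative to $\pi_\beta$. By (F4), $O\big((D/h)^2(L+\log(1/\eta))\big)$ steps bring the chain within distance $\eta$ of $\pi_\beta$.

**Finite precision.** The law of the next point depends on $x$ only through the cell of mesh $h$ that contains it. Each step can therefore be simulated by (F1) with a small total variation error, and these errors add. Every polytope from which we sample has volume at least $2^{-\mathrm{poly}}$. With polynomially many bits, rounding moves a point across a grid or clause hyperplane only with exponentially small probability. Rejection loops are cut off after polynomially many attempts.

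**Estimation.** Put $Y_\beta=\int_Ke^{\beta V}$. Then $Y_0=\operatorname{vol}K$, and
$$Y_{\beta+1/L}/Y_\beta=\mathbb E_{\pi_\beta}\,e^{V/L}.$$
The values of $e^{V/L}$ on $K$ are within a factor $e$ of each other. So polynomially many samples give every clause weight $Z_i$ within a factor $1\pm\epsilon/8$, with high probability.

Let $Z_i'$ be the weight of the points whose first satisfied clause is $c_i$, and let $Z=\sum_iZ_i'$. With exact samples, the output has expectation
$$\sum_i\hat Z_i\,Z_i'/Z_i=(1\pm\epsilon/8)\,Z,$$
and a trial succeeds with probability at least $1/(2k)$. Sampling errors of $\epsilon/(16k)$ change the expectation by at most $\epsilon Z/8$. By Chebyshev's inequality, $O(k/\epsilon^2)$ trials give relative error $\epsilon$ with probability at least $3/4$. Taking medians completes the proof. ∎

### A.5 Proof of Theorem 6

**Two peaks.** Let $W,t_1,t_2,t_3$ be a dip. Choose a rational $\ell$ strictly between $W(t_2)$ and $\min\{W(t_1),W(t_3)\}$. Avoid the finitely many critical values of the pieces of $W$ and its one-sided limits at breakpoints.

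Let $\alpha<t_2<\beta$ be the nearest points at which $W-\ell$ changes sign. They are fixed algebraic numbers in $(0,1)$, and each is a jump or a simple zero. Hence there is $c>0$ such that, for all small $\eta$ and almost everywhere,

- $W\le\ell e^{-c\eta}$ on $[\alpha+\eta/2,\ \beta-\eta/2]$, and
- $W\ge\ell e^{c\eta}$ on $[\alpha-\eta/2,\ \alpha-\eta/4]$ and on $[\beta+\eta/4,\ \beta+\eta/2]$.

**Two-valued variables.** Let $M$ be a large integer and $\eta=1/M$. Choose rationals $a_0<\alpha<a_1$ and $b_0<\beta<b_1$ whose distances from $\alpha$ and $\beta$, respectively, lie in $[\eta/2,\eta]$. Put $\omega(I)=\int_I(W/\ell)^N$. For a suitable $N=O(M^2)$,
$$\omega([a_1,b_0])\le2^{-M},\qquad \omega([a_0,a_1])\ge2^M,\qquad \omega([b_0,b_1])\ge2^M .$$
The function $\omega$ is exactly computable in polynomial time on rational intervals, and it is $2^{O(N)}$-Lipschitz in the endpoints. Given $\lambda\in[2^{-M},2^M]$, bisection therefore finds rationals $a\in[a_0,a_1]$ and $b\in[b_0,b_1]$ with
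$$\omega([a,a_1])=\lambda e^{\pm\eta},\qquad \omega([b_0,b])=e^{\pm\eta}.$$

Attach $N$ copies of $W$ to a variable $x$, each with fresh auxiliary variables, and impose $a\le x\le b$. Up to the known factor $\ell^N$, the variable has mass $\lambda e^{\pm\eta}$ within distance $\eta$ of $\alpha$ and mass $e^{\pm\eta}$ within distance $\eta$ of $\beta$. Its remaining mass is at most $2^{-M}$.

**Spin systems.** Let $J(x,x')$ be a fixed profile that is positive and Lipschitz near $\{\alpha,\beta\}^2$. Take a directed multigraph with $n$ vertices, $m$ edges and positive rational fields $\lambda_u$, and put
$$Z=\sum_{\sigma\in\{\alpha,\beta\}^n}\ \prod_{u:\,\sigma_u=\alpha}\lambda_u\ \prod_{(u,u')}J(\sigma_u,\sigma_{u'}).$$
Use one two-valued variable per vertex and one copy of $J$ per edge. This is a single clause with a weight over $\Gamma$. Divide its integral by $\ell^{Nn}$.

The points at which every vertex variable lies in one of its two outer intervals contribute $Ze^{\pm O((n+m)/M)}$. All other points contribute at most $2^{-M+O(n+m)}\prod_u(1+\lambda_u)$, while $Z\ge2^{-O(m)}$. A polynomially large $M$ thus yields $Z$ within a factor $e^{\pm\epsilon}$.

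Let
$$\Theta=\frac{J(\alpha,\alpha)\,J(\beta,\beta)}{J(\alpha,\beta)\,J(\beta,\alpha)} .$$
Up to factors that depend on at most one endpoint, an edge contributes $\Theta^{[\sigma_u=\alpha,\ \sigma_{u'}=\alpha]}$. Up to other such factors, it contributes $\Theta^{-[\sigma_u=\alpha,\ \sigma_{u'}=\beta]}$. These factors are fixed algebraic numbers, so rational fields cancel them to any required accuracy.

**#BIS-hardness.** Take $J=1-\max(x,x')$, for which $\Theta=(1-\alpha)/(1-\beta)>1$. Given a bipartite graph, replace each edge by $R$ parallel edges directed from left to right, and use the second form above.

An assignment selects the left vertices with value $\alpha$ and the right vertices with value $\beta$. It has weight $1$ if the selected set is independent, and weight at most $\Theta^{-R}$ otherwise. For $R=O(n+\log(1/\epsilon))$, the sum is the number of independent sets up to an additive $\epsilon$.

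**A repulsive edge.** Suppose now that $g\in\Gamma$ is not log-supermodular. Define the profiles
$$k_N(x,y)=\big(\min(x,y)\,(1-\max(x,y))\big)^N,\qquad g_N(x)=\int g(y)\prod_ik_N(x_i,y_i)\,dy .$$
The function $k_1(x,\cdot)$ has its unique maximum at $y=x$. Hence, at every continuity point of $g$ in the open cube,
$$g_N(x)\Big/\prod_i\int_0^1 k_N(x_i,y)\,dy\ \longrightarrow\ g(x).$$
Unary factors do not affect log-supermodularity, so some $g_N$ is not log-supermodular.

This $g_N$ is positive in the open cube. Its first derivatives and its mixed derivatives $\partial_i\partial_j$, $i\ne j$, are continuous by dominated convergence. Therefore $\partial_i\partial_j\log g_N<0$ at some point inside a cell, for some $i\ne j$.

Integrate the other coordinates over a small box around this point. We obtain a profile $G(y,y')$ that is positive, with $\partial_y\partial_{y'}\log G<0$, on a small closed rational rectangle $Q\subset(0,1)^2$. All its $2\times2$ minors with increasing arguments in $Q$ are negative.

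Choose a rational $\zeta<1$ larger than $\beta$ and all coordinates of points in $Q$. Put
$$k(x,y)=\int_\zeta^1(z-x)_+(z-y)_+\,dz,\qquad J(x,x')=\int_Qk(x,y)\,G(y,y')\,k(x',y')\,dy\,dy' .$$
For $x,x'<\zeta$, the profile $J$ is a positive polynomial. By the Cauchy–Binet formula, the minor of $k$ at $\alpha<\beta$ and $y_1<y_2<\zeta$ equals
$$(\beta-\alpha)(y_2-y_1)\iint_{\zeta<z_1<z_2<1}(z_2-z_1)^2\,dz_1\,dz_2>0 .$$
Two further applications of the formula show that the minor of $J$ at $\{\alpha,\beta\}^2$ is negative. That is, $\Theta<1$.

**NP-hardness.** Given any graph on $n$ vertices, use the first form of the edge weight, with effective field $\lambda=2^{n+4}$ at every vertex. Replace each edge by $R=O(n^2)$ parallel edges, so that $\Theta^R\le(2\lambda)^{-n}$.

Assignments whose $\alpha$-vertices are not independent contribute at most $1$ in total. If the largest independent set has size $s$, the sum therefore lies between $\lambda^s$ and $(2^n+1)\lambda^s$. An approximation within a factor of 2 determines $s$, which is NP-hard to compute. ∎
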